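# A SHORT PROOF OF THE HALKIN–NEUSTADT MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

*Introduction.*—The proof of a multiplier rule has two tasks: it must solve the nonlinear equality constraints, and it must produce linear functionals. This note shortens both for the maximum principle of Halkin and Neustadt.¹ That principle concerns finitely many constraints on an arbitrary set. Along the simplices of a convex set, the cost and the inequalities are assumed to have convex upper approximations, and the equalities are assumed to be continuous and to have linear approximations. We keep the original hypotheses and obtain all the original conclusions.

The idea is to dispose of the equalities before any separation takes place. If we adjoin to the $m$ equality constraints the negative of their sum, the equations become equivalent to $m+1$ inequalities. An argument about signs shows that one of these can be dropped so that the approximating system of strict inequalities has no solution. Only convex inequalities then remain, and a single separation gives the multipliers together with the linear functionals they multiply.

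For differentiable data, Halkin² and Blot³ remove the equalities by an implicit function theorem. The most direct proof known to us is that of Michel,⁴ extended by Yilmaz,⁵ which combines a fixed point with a supporting hyperplane; we compare it with ours in §5. Our ingredients are classical. Writing $m$ equations as $m+1$ inequalities is a device of linear programming. The proof of (A) below uses Radon's partition⁶ and a standard fixed-point argument for the covering lemma of Sperner⁷ and Knaster, Kuratowski, and Mazurkiewicz.⁸ Statement (B) is the theorem of Fan, Glicksberg, and Hoffman⁹ merged with the Moreau–Rockafellar sum rule,¹⁰ by a product-space separation of the kind associated with Dubovitskii and Milyutin.¹¹ Our contribution is the reduction (A), which we have not seen elsewhere, and the proof that results from it.

**1. Problem.**—Let $m$ and $\mu$ be nonnegative integers, and let $\varphi_{-\mu},\dots,\varphi_m$ be real functions on a set $L$. Call $z\in L$ *admissible* if $\varphi_i(z)\le 0$ for $i<0$ and $\varphi_i(z)=0$ for $i>0$. A *solution* is an admissible point $z_0$ at which $\varphi_0$ is least among admissible points.

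**2. Assumption.**—We write $[A]$ for the convex hull of $A$, and give it the Euclidean topology when $A$ is finite. Points are *in general position* if they are affinely independent. We are given a solution $z_0$, a real linear space $S$, a set $M\subset S$, and real functions $h_i$ on convex sets $H_i\subset S$ $(-\mu\le i\le m)$, subject to the following conditions:

(i) every $H_i$ contains $0$ and $M$;

(ii) $M$ is convex;

(iii) $h_i(0)=0$, and $h_i$ is convex if $i\le0$ and linear if $i>0$;

(iv) to each set $A$ of $m+1$ points of $M$ in general position there correspond a set $D\subset(0,1)$ and a map $\theta:[A]\times D\to L$ such that

- (a) $0$ lies in the closure of $D$;
- (b) as $\delta\to0$ in $D$, the quotient
$$\frac{\varphi_i(\theta(y,\delta))-\varphi_i(z_0)-h_i(\delta y)}{\delta}$$
has limit $0$ if $i>0$ and upper limit at most $0$ if $i\le0$, uniformly for $y\in[A]$;
- (c) $\varphi_i(\theta(\cdot,\delta))$ is continuous on $[A]$ whenever $i>0$ and $\delta\in D$.

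A point $p$ is *internal* to a convex set if, for every vector $d$, the set contains $p+td$ for all small $t>0$.

**3. Maximum Principle.**—*Under the assumption of §2 there are real numbers $\alpha_{-\mu},\dots,\alpha_m$ for which*

$$\sum_{i=-\mu}^{m}\alpha_ih_i(y)\le0\quad(y\in M),\tag{$\alpha$}$$

$$\sum_{i=-\mu}^{m}|\alpha_i|>0,\tag{$\beta$}$$

$$\alpha_i\le0\quad(i\le0),\tag{$\gamma$}$$

$$\alpha_i\varphi_i(z_0)=0\quad(i<0).\tag{$\delta$}$$

*Suppose also that $0\in M$, and let $J\subset\{-\mu,\dots,0\}$ be any set such that $0$ is internal to $H_i$ for all $i\in J$. Then there are linear functionals $l_i$ $(i\in J)$ on $S$ which satisfy, with the same $\alpha_i$,*

$$\sum_{i\in J}\alpha_il_i(y)+\sum_{i\notin J}\alpha_ih_i(y)\le0\quad(y\in M),\tag{$\epsilon$}$$

$$l_i(y)\le h_i(y)\quad(y\in H_i,\ i\in J).\tag{$\eta$}$$

*When $S$ is a topological linear space, $l_i$ is continuous for each $i\in J$ such that $0$ is interior to $H_i$ and $h_i$ is continuous at $0$.*

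**4. Proof of the Maximum Principle.**—We quote the same two theorems as ref. 1.

- *Brouwer's theorem:* a continuous map of a finite-dimensional simplex into itself has a fixed point.
- *The separation theorem* (ref. 12, Th. V.1.12): if a convex subset $C$ of a real linear space has an internal point and does not contain $0$, then some nonzero linear functional is nonnegative on $C$. Such a functional is necessarily positive at internal points.

If $M$ is empty, take $\alpha_0=-1$ and the other $\alpha_i$ zero. Otherwise put
$$\varphi_{m+1}=-\sum_{i=1}^m\varphi_i,\qquad h_{m+1}=-\sum_{i=1}^m h_i,\qquad H_{m+1}=\bigcap_{i\le m}H_i .$$
Let $E=\{1,\dots,m+1\}$, and let $I$ consist of $0$ and the indices $i<0$ with $\varphi_i(z_0)=0$. For $j\in E$ let $N_j=I\cup(E\setminus\{j\})$.

**(A)** *For some $j\in E$, no $y\in M$ satisfies $h_i(y)<0$ for all $i\in N_j$.*

Suppose that for each $j\in E$ there is such a point $y_j$. Let $A=\{y_1,\dots,y_{m+1}\}$, and let $F_j$ be the convex hull of the $y_k$ with $k\ne j$. By convexity, each $h_i$ is bounded above on $[A]$ and on $F_j$ by its greatest value at the generating points. Hence there is a $c>0$ such that
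$$h_i<-c\ \text{ on }[A]\quad(i\in I),\qquad h_j<-c\ \text{ on }F_j\quad(j\in E).\tag{1}$$

Since $\sum_{j\in E}h_j=0$, no point lies in every $F_j$. It follows that the $y_j$ are in general position. Indeed, write $a^{\pm}=\max(\pm a,0)$. A nontrivial relation $\sum a_jy_j=0$ with $\sum a_j=0$ would give the point $\sum a_j^+y_j/\sum a_j^+=\sum a_j^-y_j/\sum a_j^-$, which lies in every $F_j$ because $a_j^+$ or $a_j^-$ is zero.

Thus (iv) applies to $A$. Put $\psi_i(y)=\varphi_i(\theta(y,\delta))$, and note that $h_i(\delta y)\le\delta h_i(y)$, with equality for $i>0$. By (b), for all small $\delta\in D$,
$$\psi_i(y)\le\varphi_i(z_0)+\delta\,(h_i(y)+c)\qquad(y\in[A],\ -\mu\le i\le m+1);\tag{2}$$
the case $i=m+1$ comes from adding the limits for $i=1,\dots,m$. Fix such a $\delta$, so small that the right side of (2) is negative on $[A]$ for those $i<0$ with $\varphi_i(z_0)<0$. Then (1) and (2) give
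$$\psi_0<\varphi_0(z_0)\ \text{ and }\ \psi_i<0\ \ (i<0)\ \text{ on }[A],\qquad \psi_j<0\ \text{ on }F_j\quad(j\in E).$$

Because $z_0$ is a solution, the $\psi_j$ $(j\in E)$ have no common zero in $[A]$. Their sum is zero, so at each point one of them is negative and another is positive. Therefore
$$T(y)=\frac{\sum_{j\in E}\psi_j^-(y)\,y_j}{\sum_{j\in E}\psi_j^-(y)}$$
maps $[A]$ into itself, and it is continuous by (c). Given $y$, choose $j\in E$ with $\psi_j(y)>0$. Then $T(y)\in F_j$, whereas $y\notin F_j$. So $T$ has no fixed point, contrary to Brouwer's theorem. This proves (A).

The next statement uses only that $M$ is nonempty and convex, and that each $h_i$ is a convex function, vanishing at $0$, on a convex set $H_i\supset M\cup\{0\}$.

**(B)** *Let $N$ be a set of indices such that no $y\in M$ satisfies $h_i(y)<0$ for all $i\in N$. Let $Q\subset N$ be such that $0$ is internal to $H_i$ for $i\in Q$, with $Q$ empty if $0\notin M$. Then there are numbers $\lambda_i\ge0$ $(i\in N)$, not all zero, and linear functionals $k_i$ $(i\in Q)$ on $S$, such that*
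$$k_i\le\lambda_ih_i\ \text{ on }H_i\quad(i\in Q),\qquad \sum_{i\in Q}k_i+\sum_{i\in N\setminus Q}\lambda_ih_i\ge0\ \text{ on }M.\tag{3}$$

For $x\in S^Q$ we agree that $x_i=0$ when $i\notin Q$. Let $C$ be the set of $(u,x)\in\mathbb R^N\times S^Q$ for which some $y\in M$ satisfies
$$y+x_i\in H_i\quad\text{and}\quad h_i(y+x_i)<u_i\qquad\text{for all }i\in N.$$
This set is convex, and by hypothesis it does not contain $0$. Choose $\bar y\in M$, with $\bar y=0$ if $0\in M$, and put $\bar u_i=h_i(\bar y)+1$. Then $(\bar u,0)$ is internal to $C$, since $y=\bar y$ serves for $(\bar u+tu,tx)$ when $t>0$ is small. For $i\notin Q$ this is clear. For $i\in Q$, take $s>0$ with $sx_i\in H_i$ and use $h_i(tx_i)\le(t/s)h_i(sx_i)$ for $t\le s$.

The separation theorem now gives a linear functional $\sum_N\lambda_iu_i-\sum_Qk_i(x_i)$ which is nonnegative on $C$ and positive at $(\bar u,0)$. So the $\lambda_i$ are not all zero. They are nonnegative, because the $u_i$ may be increased at will within $C$. Letting $u_i$ decrease to $h_i(y+x_i)$, we find that
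$$\sum_{i\in Q}k_i(x_i)\le\sum_{i\in N}\lambda_ih_i(y+x_i)\qquad(y\in M,\ y+x_i\in H_i).$$
Taking $y=0$ and all but one of the $x_i$ zero gives the first part of (3). Taking $x_i=-y$ for all $i\in Q$ gives the second. This proves (B).

To finish, let $P$ be the set of all $i\le0$ for which $0$ is internal to $H_i$ if $0\in M$, and let $P$ be empty otherwise. Take $j$ from (A), apply (B) with $N=N_j$ and $Q=P\cap N_j$, and set $\lambda_i=0$ for $i\notin N_j$. Define
$$\alpha_i=-\lambda_i\quad(i\le0),\qquad \alpha_i=\lambda_{m+1}-\lambda_i\quad(1\le i\le m).$$
Relations $(\gamma)$ and $(\delta)$ are immediate. If every $\alpha_i$ were zero, the $\lambda_i$ with $i\le0$ would vanish and those with $i\in E$ would all equal $\lambda_j=0$. Hence $(\beta)$ holds.

For $i\in P$ with $\lambda_i>0$, put $l_i=k_i/\lambda_i$. For $i\in P$ with $\lambda_i=0$, let $l_i$ be any linear functional with $l_i\le h_i$ on $H_i$; statement (B) supplies one when $N=Q=\{i\}$ and $M$ is replaced by $\{0\}$. Then $(\eta)$ holds. Also $k_i=\lambda_il_i$ for every $i\in Q$, since a linear functional that is nonpositive on a set with $0$ as an internal point is zero.

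As $\sum_{i\in E}\lambda_ih_i=-\sum_{i=1}^m\alpha_ih_i$, the second part of (3) is now $(\epsilon)$ with $J=P$. For $i\in P$ we have $\alpha_ih_i\le\alpha_il_i$ on $M$, so $(\epsilon)$ holds for every $J\subset P$. For empty $J$ it is $(\alpha)$.

Finally, under the topological hypotheses, $l_i\le h_i\le1$ on a neighborhood $U$ of $0$. Thus $|l_i|\le1$ on $U\cap(-U)$, and $l_i$ is continuous. ∎

**5. Remarks.**—The proof in ref. 1 separates twice in finite dimensions and then once more for each index in $J$. It treats $m=0$ and inactive constraints as separate cases. The scheme of refs. 4 and 5 needs only one finite-dimensional separation, but it is written for differentiable data, and a further Hahn–Banach argument would be needed to obtain $(\epsilon)$ and $(\eta)$ from it. Both refs. 1 and 5 place a ball inside an image set, select preimages, and compare the remainder with the radius in order to obtain a self-map.

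These steps are absent from §4. The map $T$ sends $[A]$ into itself by its very form, and only the signs of the $\psi_j$ are used to exclude a fixed point. There is no supporting hyperplane theorem for sets that may lack interior, and no induction on $J$. One separation, at an explicit internal point, gives all the $\alpha_i$ and every $l_i$ that actually occurs in $(\epsilon)$. The additional costs are the check of general position and the use of (B) at $M=\{0\}$ for an $l_i$ whose multiplier vanishes.

If $M$ is not convex but (iv) is assumed for all finite $A\subset M$, the principle still holds, since we may replace $M$ by $[M]$. A remark in §5 of ref. 1, which is not part of the principle itself, asserts that sets of at most $2m$ points suffice for this purpose. That assertion can fail when there are inequality constraints. Take $m=1$, $\mu=2$, and $S=H_i=\mathbb R^4$, and let $\varphi_i=h_i$ $(-2\le i\le1)$ be the coordinates. Let $M$ consist of the six points
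$$(-5,2,2,\pm1),\qquad(2,-5,2,\pm1),\qquad(2,2,-5,\pm1).$$
Let $L$ consist of the points $\delta y$ with $0\le\delta\le1$ and $y$ on a segment joining two points of $M$, and put $\theta(y,\delta)=\delta y$. On each such segment one of the first three coordinates is identically $2$, so $z_0=0$ is a solution. But $[M]$ contains $(-\tfrac13,-\tfrac13,-\tfrac13,\pm1)$, so $(\alpha)$ and $(\gamma)$ force every $\alpha_i$ to vanish.

**6. Two Applications.**—We close by showing that the principle implies both Brouwer's theorem and the Hahn–Banach theorem. Every proof of it must therefore quote, or in effect reprove, the two tools used in §4.

Suppose first that there were a continuous retraction $r$ of the closed unit ball of $\mathbb R^m$ onto its boundary. Extend $r$ by the identity outside the ball. Take $\mu=0$ and $L=S=M=H_i=\mathbb R^m\times\mathbb R$, and put $\varphi_0(x,t)=-t$. Let $(\varphi_1,\dots,\varphi_m)(x,t)$ equal $t^2r(x/t^2)$ for $t\ne0$, and $x$ for $t=0$. This map differs from $x$ by at most $2t^2$, is continuous, and vanishes only at the origin. Hence $z_0=0$ is a solution, and §2 is satisfied with $h_0=-t$, $h_i=x_i$, and $\theta(y,\delta)=\delta y$. The $h_i$ are linearly independent, so $(\alpha)$ contradicts $(\beta)$. Thus no retraction exists, which is a standard equivalent of Brouwer's theorem.

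Next let $p$ be a sublinear functional on a real linear space $S$. Take $m=\mu=0$, $L=M=\{0\}$, $\varphi_0=0$, $H_0=S$, and $h_0=p$. Then $(\eta)$ gives a linear functional $l_0\le p$, and the existence of such minorants is a standard equivalent of the Hahn–Banach theorem.

---

1. Halkin, H., and L. W. Neustadt, "General necessary conditions for optimization problems," *Proc. Nat. Acad. Sci. U.S.A.*, **56**, 1066–1071 (1966).
2. Halkin, H., "Implicit functions and optimization problems without continuous differentiability of the data," *SIAM J. Control*, **12**, 229–236 (1974).
3. Blot, J., "On the multiplier rules," *Optimization*, **65**, 947–955 (2016); arXiv:1409.2087.
4. Michel, P., *Cours de mathématiques pour économistes* (Paris: Economica, 1989), 2nd ed., §24.7. We rely on the accounts of this proof in refs. 3 and 5.
5. Yilmaz, H., "A generalization of multiplier rules for infinite-dimensional optimization problems," arXiv:2001.07480 (2020).
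6. Radon, J., "Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten," *Math. Ann.*, **83**, 113–115 (1921).
7. Sperner, E., "Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes," *Abh. Math. Sem. Univ. Hamburg*, **6**, 265–272 (1928).
8. Knaster, B., C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fund. Math.*, **14**, 132–137 (1929).
9. Fan, K., I. Glicksberg, and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, **8**, 617–622 (1957).
10. Rockafellar, R. T., *Convex Analysis* (Princeton: Princeton University Press, 1970), Th. 23.8.
11. Dubovitskii, A. Ya., and A. A. Milyutin, "Extremum problems in the presence of restrictions," *Zh. Vychisl. Mat. i Mat. Fiz.*, **5**, 395–453 (1965).
12. Dunford, N., and J. T. Schwartz, *Linear Operators, Part I* (New York: Interscience, 1958).
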